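# Exact Minimax Regret in Covariate-Powered Empirical Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ignatiadis and Wager (2019) studied Gaussian priors whose mean is a linear or Lipschitz function of covariates. They showed that the minimax empirical Bayes regret is within a constant factor of a rescaled minimax regression risk. We prove an equivalence with leading constant one, for priors of arbitrary shape. Up to an additive term of order $(\log n)^5/n$, it holds for every covariate distribution and every bounded star-shaped class with finite fat-shattering dimensions. The dimension condition is also necessary. The same constant is attainable when the prior shape is unknown, under a moment condition with a sharp threshold. We also obtain sharp local regret bounds when the prior scale and the noise level depend on the covariates.

## 1 Introduction

Many data sets contain one noisy measurement on each of many units, together with covariates describing those units. Empirical Bayes methods (Robbins, 1964) use the whole collection to improve each measurement. This paper determines, including the leading constant, the price of having to learn how the covariates should be used.

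Suppose, for example, that $Z_i$ measures the quality $\mu_i$ of hospital $i$, and $X_i$ records its size and staffing. Most hospitals may lie close to the level predicted by their covariates, while a few lie far from it. We therefore leave the distribution of the unexplained part unrestricted:

$$X_i\sim\mathbb P^X,\qquad \mu_i=m(X_i)+\xi_i,\quad \xi_i\sim G,\qquad Z_i=\mu_i+\sigma\varepsilon_i,\quad \varepsilon_i\sim\mathcal N(0,1). \tag{1}$$

The $X_i,\xi_i,\varepsilon_i$ are independent, $\sigma>0$ is known, and $m$ belongs to a class $\mathcal C$. If $f_G$ is the density of $\xi_i+\sigma\varepsilon_i$, Tweedie's formula gives the Bayes rule

$$t^*_{m,G}(x,z)=z+\sigma^2(\log f_G)'(z-m(x)).$$

For $G=\mathcal N(0,A)$, Ignatiadis and Wager (2019) related the minimax regret against this rule to the minimax risk of Gaussian regression:

$$\mathfrak M_n^{\rm EB}\asymp\frac{\sigma^4}{(A+\sigma^2)^2}\,\mathfrak M_n^{\rm Reg}(\mathcal C;A+\sigma^2). \tag{2}$$

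Their upper bound holds for every class. They matched it up to constants for linear and Lipschitz classes, under conditions on $\mathbb P^X$, by constructing packings.

Our main result replaces (2) by

$$\mathfrak M_n^{\rm EB}=(1+o(1))\,J_G\,\mathfrak M_n^{\rm Reg}(\mathcal C;1/I_G), \tag{3}$$

where

$$I_G=\int\frac{(f_G')^2}{f_G},\qquad J_G=\sigma^4\int\{(\log f_G)''\}^2f_G=\mathbb E\Big[\Big(1-\frac{\operatorname{Var}(\mu\mid X,Z)}{\sigma^2}\Big)^2\Big].$$

For a Gaussian prior, $1/I_G$ and $J_G$ are the two quantities in (2). In general they are not determined by the variance of $G$, which may be infinite.

First, we prove (3) at nonparametric rates with no condition on $G$ or $\mathbb P^X$, and characterize the bounded star-shaped classes for which the equivalence holds uniformly over designs. Second, we show that $G$ need not be known. Finally, we allow contamination of the prior, unequal noise variances and a covariate-dependent prior scale.

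Without covariates, regret rates are well understood (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Chen and Wu, 2026; Liu, 2026). With covariates, the closest subsequent work is Chen (2026). He treats location-scale priors of unknown shape with Hölder nuisance functions, and obtains the minimax rate up to logarithmic factors. Ignatiadis and Kankanala (2026) analyze a fully Bayesian rule in that model. Ghosh et al. (2025) prove fast oracle inequalities for Gaussian working priors fitted by SURE. These results do not identify the minimax constant or characterize the classes for which (2) holds.

In regression, the role of Fisher information is known for Sobolev classes (Efromovich, 1996) and, through Le Cam equivalence, for sufficiently smooth Hölder classes (Grama and Nussbaum, 2002). Zhao and Yang (2023) obtain rates under non-Gaussian errors. We need no smoothness of $m$, because we compare Bayes risks one prior on $\mathcal C$ at a time. The comparison draws on weak-signal expansions (Prelov and van der Meulen, 1993), the "more capable" order (Körner and Marton, 1977), and derivatives of mutual information (Ashikhmin et al., 2004; Guo et al., 2005). Krzakala et al. (2016) prove a related universality result for rank-one matrix estimation.

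## 2 Minimax regret for empirical Bayes estimation with covariates

A denoiser $\hat t_n$ is fitted to $(X_i,Z_i)_{i\le n}$ and applied to a fresh draw $(X,Z)$ from (1). The regret of a rule $t$ is

$$L(t;m,G)=\mathbb E(t-\mu)^2-\mathbb E(t^*_{m,G}-\mu)^2=\mathbb E(t-t^*_{m,G})^2 .$$

Define

$$\mathfrak M_n^{\rm EB}(\mathcal C;G)=\inf_{\hat t_n}\sup_{m\in\mathcal C}\mathbb E L(\hat t_n;m,G),\qquad 
\mathfrak M_n^{\rm Reg}(\mathcal C;\tau^2)=\inf_{\hat m_n}\sup_{m\in\mathcal C}\mathbb E\int(\hat m_n-m)^2d\mathbb P^X .$$

In the second problem the data are $n$ pairs with $Y_i\mid X_i\sim\mathcal N(m(X_i),\tau^2)$. In both problems the estimator may depend on $\mathbb P^X$.

A class *shatters* $x_1,\dots,x_N$ at scale $a>0$ if there are levels $y_j$ such that, for every $\zeta\in\{\pm1\}^N$, some member satisfies $\zeta_j(m(x_j)-y_j)\ge a$ for all $j$. The supremum of such $N$ is its fat-shattering dimension at scale $a$. We call $\mathcal C$ **learnable** if $\mathcal C\subset\mathbb R+\mathcal C_0$, where $\mathcal C_0$ is uniformly bounded and has finite fat-shattering dimension at every scale.

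Examples include Hölder balls of any positive order, bounded monotone functions on the line, balls in reproducing kernel Hilbert spaces with bounded kernels, and convex hulls of bounded trees of fixed depth on $\mathbb R^d$. A class is *star-shaped* if it contains the segments joining one fixed member to all the others. Convex classes are star-shaped.

**Theorem 1.** *Let $\mathcal C$ be learnable, let $G$ be any distribution on $\mathbb R$, and let $\gamma>1$. There is $C=C(\mathcal C,G,\sigma,\gamma)$ such that, for every $\mathbb P^X$ and $n\ge2$,*

$$\frac{J_G}{\gamma}\,\mathfrak M_n^{\rm Reg}\Big(\mathcal C;\frac1{\gamma I_G}\Big)-C\frac{\log^5n}{n}\le\mathfrak M_n^{\rm EB}(\mathcal C;G)\le\gamma J_G\,\mathfrak M_n^{\rm Reg}\Big(\mathcal C;\frac{\gamma}{I_G}\Big)+C\frac{\log^5n}{n}. \tag{4}$$

*If $\mathcal C$ is also star-shaped, then for every $\delta>0$ there is $C$, independent of $\mathbb P^X$ and $n$, such that*

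$$\big|\mathfrak M_n^{\rm EB}(\mathcal C;G)-J_G\mathfrak M_n^{\rm Reg}(\mathcal C;1/I_G)\big|\le\delta\,\mathfrak M_n^{\rm Reg}(\mathcal C;1/I_G)+C\frac{\log^5n}{n}. \tag{5}$$

*In that case (3) holds whenever $n\,\mathfrak M_n^{\rm Reg}(\mathcal C;1/I_G)/\log^5n\to\infty$.*

Learnability cannot be dropped, even for Gaussian priors.

**Theorem 2.** *Let $\mathcal C$ be uniformly bounded and not learnable, and let $G=\mathcal N(0,A)$. There is $c>0$ such that, for every $n$, some $\mathbb P^X$ satisfies*

$$\mathfrak M_n^{\rm EB}(\mathcal C;G)\le J_G\mathfrak M_n^{\rm Reg}(\mathcal C;1/I_G)-c.$$

*Consequently, a uniformly bounded star-shaped class satisfies (5) for all $G$ and $\delta$ if and only if it is learnable.*

Both halves of Theorem 1 rest on the next two lemmas. All proofs are in the appendices.

**Local comparison.** On a small ball in the supremum norm, the two problems can be compared with no assumption on the class and no additive error.

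**Lemma 3.** *There is $C=C(G,\sigma)$ with the following property. Let $0<\eta\le1/C$ and $\gamma=1+C\eta$, and let $\mathcal D$ be any class contained in a sup-norm ball of radius $\eta^2$. For every $\mathbb P^X$, $n\ge\eta^{-2}$ and $n'\ge(1-\eta)n$,*

$$\mathfrak M_{n'}^{\rm EB}(\mathcal D;G)\le\gamma J_G\mathfrak M_n^{\rm Reg}(\mathcal D;\gamma/I_G),\qquad J_G\mathfrak M_{n'}^{\rm Reg}\big(\mathcal D;1/(\gamma I_G)\big)\le\gamma\,\mathfrak M_n^{\rm EB}(\mathcal D;G).$$

**From local to global.** The second lemma shows that it costs little not to know which ball contains the truth. Fix $\mathbb P^X$ and a known function $0<\sigma(x)\le\bar\sigma$. A *law* will mean a distribution of $(X,Z)$ with $X\sim\mathbb P^X$, $\mu\mid X$ arbitrary, and $Z\mid\mu,X\sim\mathcal N(\mu,\sigma^2(X))$. Regret under a law is measured against the Bayes rule of that law. We write $\mathfrak M_n^{\rm EB}(\mathcal P)$ for the minimax regret over a set of laws.

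**Lemma 4.** *Let $\mathcal P_1,\dots,\mathcal P_N$ be sets of laws, and let $\eta\in(0,1)$, $n\ge4/\eta$ and $\epsilon\in[1/n,1]$. One denoiser has the following property for all $j$. If $P=(1-\epsilon)P_1+\epsilon H$ for laws $P_1,H$, and $\operatorname{TV}(P_1,P_0)\le2n^{-2}$ for some $P_0\in\mathcal P_j$, then its expected regret under $P$ is at most*

$$(1+\eta)\,\mathfrak M^{\rm EB}_{\lceil(1-\eta)n\rceil}(\mathcal P_j)+\frac{C\bar\sigma^2\log^3n}{\eta}\Big(\frac{\log N}{n}+\epsilon\log n\Big),$$

*where $C$ is an absolute constant.*

**The linear class.** The remainder in Theorem 1 exceeds the parametric rate. For the linear model with a Gaussian prior, however, the regret can be computed exactly.

**Proposition 5.** *Let $\mathcal C=\{x\mapsto x^\top\beta:\beta\in\mathbb R^d\}$. For every $\mathbb P^X$ and $n$,*

$$\mathfrak M_n^{\rm EB}(\mathcal C;\mathcal N(0,A))=\frac{\sigma^4}{A+\sigma^2}\cdot\frac{\mathbb E\operatorname{rank}(X_1,\dots,X_{n+1})}{n+1}.$$

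For a nondegenerate Gaussian design the last factor is $\min\{1,d/(n+1)\}$. The plug-in rule of Ignatiadis and Wager has $d/(n-d-1)$ in its place.

**The Lipschitz class.** The $L$-Lipschitz functions on $[0,1]^d$ form a convex learnable class. If the design density is bounded above and away from zero, the regression risk has order $(L^d\tau^2/n)^{2/(2+d)}$, so (3) applies in every dimension. In particular, the ratio of the two sides of (2) tends to one.

**The Sobolev class.** Any known regression constant now gives an empirical Bayes constant. Take the uniform design on $[0,1]$ and the periodic functions with $\int(m^{(\beta)})^2\le Q$, for an integer $\beta\ge1$. Pinsker's constant (Pinsker, 1980; Efromovich, 1996, for random design) and (3) give, for every $G$,

$$\mathfrak M_n^{\rm EB}(\mathcal C;G)\sim J_G\,\{(2\beta+1)Q\}^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)\,nI_G}\Big)^{\frac{2\beta}{2\beta+1}} .$$

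## 3 Estimation with an unknown prior

The denoisers of Section 2 may use $G$. We now assume only that $G$ lies in $\mathcal G_p(M)=\{G:\int|u|^p\,dG(u)\le M\}$.

**Theorem 6.** *Let $\mathcal C$ be learnable and star-shaped, and let $p,M,\delta>0$. There is $C$ such that, for every $\mathbb P^X$ and $n\ge2$, one denoiser satisfies*

$$\sup_{m\in\mathcal C}\mathbb EL(\hat t_n;m,G)\le(1+\delta)J_G\,\mathfrak M_n^{\rm Reg}(\mathcal C;1/I_G)+Cn^{-p/(p+1)}\log^5n \tag{6}$$

*simultaneously for all $G\in\mathcal G_p(M)$.*

In the Lipschitz example the remainder is negligible when $p>2/d$. Letting $\delta$ decrease slowly with $n$, we obtain a single procedure that is asymptotically minimax at every $G\in\mathcal G_p(M)$, with the constant available to an analyst who knows $G$.

The threshold $2/d$ is sharp. For $M\ge\sigma^p$, the minimax regret over $\mathcal G_p(M)$ has order $n^{-p/(p+1)}$ even when $m=0$ is known (Liu, 2026, Corollary 2). For $p<2/d$, this is of larger order than $n^{-2/(2+d)}$.

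## 4 Robustness to misspecification

**Contaminated priors.** In (1), the covariates only shift the prior. The leading constant survives arbitrary departures from this assumption on a small fraction of the units.

**Theorem 7.** *In the setting of Theorem 6, let $\epsilon\in[0,1]$ be given. Suppose that $\mu\mid X=x$ has distribution $(1-\epsilon)G(\cdot-m(x))+\epsilon H_x$, with $m\in\mathcal C$, $G\in\mathcal G_p(M)$ and $H_x$ arbitrary. One denoiser has expected regret, against the true Bayes rule, at most the right side of (6) plus $C\epsilon\log^4n$. The constant $C$ does not depend on $\epsilon$.*

**Unequal variances and a covariate-dependent scale.** Ignatiadis and Wager proposed letting the prior variance depend on the covariates. We consider this in the nonparametric form of Chen (2026):

$$\mu_i=m(X_i)+s(X_i)\xi_i,\qquad Z_i=\mu_i+\sigma(X_i)\varepsilon_i .$$

The function $\sigma(\cdot)$ is known and takes values in $[1/K,K]$. The pair $\theta=(m,s)$ lies in a convex class $\mathcal C$ that is totally bounded in the supremum norm, with $|m|\le K$ and $1/K\le s\le K$.

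Let $f_\vartheta(z\mid x)$ and $t_\vartheta(x,z)$ be the marginal density and Bayes rule when $\theta(x)=\vartheta$. For $\theta_0\in\mathcal C$, define the $2\times2$ matrices

$$I(x)=\mathbb E[\nabla_\vartheta\log f_\vartheta\,\nabla_\vartheta\log f_\vartheta^\top\mid X=x],\qquad J(x)=\mathbb E[\nabla_\vartheta t_\vartheta\,\nabla_\vartheta t_\vartheta^\top\mid X=x]$$

at $\vartheta=\theta_0(x)$. Write $R_n(\mathcal D;I,J)$ for the minimax risk over $\theta\in\mathcal D$ in the regression $Y_i\mid X_i\sim\mathcal N(\theta(X_i),I(X_i)^{-1})$, with loss $\int(\hat\theta-\theta)^\top J(\hat\theta-\theta)\,d\mathbb P^X$. Let $\mathcal C(\theta_0,r)=\{\theta\in\mathcal C:\|\theta-\theta_0\|_\infty\le r\}$ and $\mathfrak B_n=R_n(\mathcal C(\theta_0,r);I,J)$.

**Theorem 8.** *Let $p\ge15$ and $M,\delta>0$, and fix a sufficiently small $r>0$. There are $C,n_0$ such that, for every $\mathbb P^X$ and $n\ge n_0$, one denoiser satisfies*

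$$(1-\delta)\mathfrak B_n\le\mathfrak M_n^{\rm EB}(\mathcal C(\theta_0,r);G)\le\sup_{\theta\in\mathcal C(\theta_0,r)}\mathbb EL(\hat t_n;\theta,G)\le(1+\delta)\mathfrak B_n+Cn^{-p/(p+1)}\log^5n$$

*simultaneously for all $\theta_0\in\mathcal C$ and all $G\in\mathcal G_p(M)$ of variance one.*

For Hölder balls of order $\beta$ on $[0,1]^d$, we have $\mathfrak B_n=O(n^{-2\beta/(2\beta+d)})$ (Yang and Barron, 1999). If also $p>2\beta/d$, the regret obeys the same bound, without the logarithmic factors in Chen (2026). Chen's result concerns a computable estimator and conditions on the design, whereas ours concerns the minimax value under random design.

## 5 Discussion

To first order, the prior shape affects the cost of learning from covariates through two numbers. The information $I_G$ determines how well $m$ can be estimated, and $J_G$ determines how much an error in $m$ matters. The class and the design enter only through an ordinary Gaussian regression problem.

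Our denoisers come from a minimax theorem, and we make no claim that they can be computed efficiently. We have not optimized the logarithms in the remainders. Exact constants for parametric classes with non-Gaussian priors are not covered.

## A Proofs for Section 2

All functions are measurable, and $\operatorname{MI}$ denotes mutual information. Constants never depend on $n$ or $\mathbb P^X$. Randomized rules are allowed, since averaging over the randomization cannot increase squared error.

The risk $R_n(\mathcal D;I,J)$ of Section 4 makes sense for $\mathbb R^k$-valued functions. It is nonincreasing in $n$ and $I$, nondecreasing and homogeneous in $J$, and invariant under translation of $\mathcal D$. Rescaling the responses gives the first relation below, and the first implies the second:

$$R_n(c\mathcal D;I,J)=c^2R_n(\mathcal D;c^2I,J),\qquad R_n(\mathcal D;I/\gamma,J)\le\gamma R_n(\mathcal D;I,J)\quad(\mathcal D\text{ star-shaped},\ \gamma\ge1). \tag{7}$$

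### A.1 Reduction to Bayes risks

We use the classical minimax theorem in the following form.

**Lemma 9.** *Let $P_\omega$ be mutually absolutely continuous distributions of the data, let $t_\omega$ be $\mathbb R^k$-valued functions of the data, and put $\rho_\omega(t)=\mathbb E_\omega|t-t_\omega|^2$. Let $0\le b(\omega)<\infty$. If $\inf_t\int\rho_\omega(t)\,d\Pi\le\int b\,d\Pi$ for every finitely supported $\Pi$, then some $t$ satisfies $\rho_\omega(t)\le b(\omega)$ for all $\omega$.*

*Proof.* Fix a finite set $F$ of parameters. The vectors in $\mathbb R^F$ that dominate some risk vector form a nonempty convex set. If $b|_F$ were outside its closure, a nonnegative weight vector would separate them strictly. Risks are nonnegative, so the separation would persist after adding a small positive constant to each weight. This contradicts the hypothesis.

Hence the convex sets $\{t:\rho_\omega(t)\le b(\omega)+a\}$, indexed by $\omega$ and $a>0$, have the finite intersection property. Intersect them with one of their number, which is a ball in $t_{\omega_0}+L^2(P_{\omega_0})$. The resulting sets are closed by Fatou's lemma, hence weakly compact. They therefore have a common point. ∎

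In our applications the data include the test observation.

### A.2 One observation

A *channel* is a family of positive densities $f_\vartheta(y)=e^{\ell_\vartheta(y)}$, indexed by a ball $\{|\vartheta-\vartheta_0|\le r\}\subset\mathbb R^k$ with $r\le1$. It is *$K$-regular* if $\ell_\vartheta$ is twice continuously differentiable in $\vartheta$ and, for some function $B\ge1$,

$$|\nabla\ell_\vartheta(y)|\le B(y),\qquad \|\nabla^2\ell_\vartheta(y)\|\le B(y),\qquad\sup_\vartheta\mathbb E_\vartheta B^3\le K.$$

A real-valued *target* $t_\vartheta(y)$ is regular if it satisfies the same derivative conditions. Put $I=\mathbb E\nabla\ell\nabla\ell^\top$ and $J=\mathbb E\nabla t\nabla t^\top$, both at $\vartheta_0$.

Expectations of bounded functions can be differentiated twice under the integral. Indeed, $f_\vartheta\le e^{a}f_{\vartheta_0}$ on $\{B\le a\}$, while $\int_{B>a}B^2f_\vartheta\le K/a$ uniformly in $\vartheta$. In particular, scores have mean zero.

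**Lemma 10.** *Let $\vartheta$ have a finitely supported distribution $\pi$ with covariance $\Sigma$, and let $Y\sim f_\vartheta$. For a $K$-regular channel and target,*

$$|2\operatorname{MI}(\vartheta;Y)-\operatorname{tr}(I\Sigma)|+|\mathbb E\operatorname{Var}(t_\vartheta(Y)\mid Y)-\operatorname{tr}(J\Sigma)|\le CKr\operatorname{tr}\Sigma .$$

*Proof.* For $g=\ell$ or $g=t$, we have $g_\vartheta-g_{\vartheta'}=\nabla g_{\vartheta_0}^\top(\vartheta-\vartheta')+O(rB|\vartheta-\vartheta'|)$. Squaring and averaging over independent $\vartheta,\vartheta'\sim\pi$ gives

$$\operatorname{Var}_\pi g_\vartheta(y)=\nabla g_{\vartheta_0}^\top\Sigma\nabla g_{\vartheta_0}+O(rB^2\operatorname{tr}\Sigma). \tag{8}$$

The quantities $2\operatorname{MI}(\vartheta;Y)$ and $\mathbb E\operatorname{Var}(t_\vartheta(Y)\mid Y)$ are the integrals over $y$ of

$$2\min_c\mathbb E_\pi[e^{\ell_\vartheta}(\ell_\vartheta-c)-e^{\ell_\vartheta}+e^c]\qquad\text{and}\qquad\min_c\mathbb E_\pi[f_\vartheta(t_\vartheta-c)^2].$$

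The first minimum is attained at $c=\log\mathbb E_\pi f_\vartheta$, so it may be restricted to $|c-\ell_{\vartheta_0}|\le rB$. Twice its bracket equals $e^\zeta(\ell_\vartheta-c)^2$ for some $\zeta$ between $\ell_\vartheta$ and $c$.

Where $rB\le1$, the weights $e^\zeta$ and $f_\vartheta$ equal $(1+O(rB))f_{\vartheta_0}$. By (8), each integrand there equals $f_{\vartheta_0}\nabla g_{\vartheta_0}^\top\Sigma\nabla g_{\vartheta_0}+O(rB^3f_{\vartheta_0}\operatorname{tr}\Sigma)$.

Where $rB>1$, take $c=g_{\bar\vartheta}$ with $\bar\vartheta=\mathbb E_\pi\vartheta$. Each integrand is then at most $B^2\mathbb E_\pi[(f_\vartheta+f_{\bar\vartheta})|\vartheta-\bar\vartheta|^2]$, and the main term is at most $B^2f_{\vartheta_0}\operatorname{tr}\Sigma$. On this set $B^2\le rB^3$. Integrating proves the claim. ∎

### A.3 Comparing two channels

Let $\vartheta=(\vartheta_1,\dots,\vartheta_N)$ have any finitely supported joint distribution, with each $\vartheta_i$ in a fixed ball of radius $r$. Fix symmetric matrices $J_i$. For a list of channels $P=(P_i)$ with conditionally independent outputs $Y_i$, define the leave-one-out error

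$$\Lambda(P)=\sum_i\mathbb E\operatorname{tr}\{J_i\operatorname{Cov}(\vartheta_i\mid Y_{-i})\}.$$

**Lemma 11.** *Let $P_i,Q_i$ be $K$-regular with $I(Q_i)=(1-\eta)I(P_i)$. Suppose the eigenvalues of $I(P_i)$ and $J_i$ lie in $[1/K,K]$. There is $C=C(K,k)$ such that $\Lambda(P)\le(1+C\eta)\Lambda(Q)$ whenever $\sqrt r\le\eta\le1/C$.*

*Proof. Step 1: a probe.* From the output of $P_i$ we simulate a channel $T_i$ with information $\kappa J_i$, where $\kappa=\kappa(K,k)>0$. Drop the index $i$. Let $U$ be the score at $\vartheta_0$, and put $\tilde U=U1\{B\le2K^2\}$. With expectations taken at $\vartheta_0$, the matrix $\tilde I=\mathbb E\tilde UU^\top$ is symmetric and has eigenvalues at least $1/(2K)$. Hence

$$\psi=J^{1/2}\tilde I^{-1}(\tilde U-\mathbb E\tilde U)$$

is bounded in terms of $K$, has mean zero, and satisfies $\mathbb E\psi U^\top=J^{1/2}$.

Choose $c=c(K)>0$ with $c|\psi|\le1/2$. The channel $T$ reports a uniformly chosen $j\in\{1,\dots,k\}$ and a random sign with mean $c\psi_j(Y)$. Its probabilities are $(1\pm c\,\mathbb E_\vartheta\psi_j)/(2k)$. It is therefore regular, with a constant depending only on $K$ and $k$, and its information is $(c^2/k)J$.

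*Step 2: two paths of channels.* For $0\le u\le\eta$, define the following channels. Each discloses which case occurred.

- $P_i^u$ reports an output of $P_i$ with probability $1-\eta$, an output of $T_i$ with probability $u$, and nothing otherwise.
- $Q_i^u$ reports an output of $Q_i$ and, with probability $u$, an additional conditionally independent output of $T_i$.

Both are regular, with information $I(Q_i)+u\kappa J_i$. Apply Lemma 10 and use $\operatorname{tr}\Sigma\le K\operatorname{tr}(J_i\Sigma)$. We obtain $\delta=C(K,k)r$ such that, for either channel and every input distribution,

$$\big|2\operatorname{MI}-\operatorname{tr}\{(I(Q_i)+u\kappa J_i)\Sigma\}\big|\le\tfrac{\delta}{2}\kappa\operatorname{tr}(J_i\Sigma).$$

Enlarging $\delta$ by a constant factor, we also have for $T_i$

$$|2\operatorname{MI}-\kappa\operatorname{tr}(J_i\Sigma)|\le\delta\kappa\operatorname{tr}(J_i\Sigma). \tag{9}$$

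Thus, for every input distribution, $Q_i^{u+\delta}$ carries at least as much mutual information as $P_i^u$, and $P_i^{u+\delta}$ at least as much as $Q_i^u$.

Let $F_P(u)$ and $F_Q(u)$ be the mutual information between $\vartheta$ and all outputs of $P^u$ and $Q^u$, respectively. The identity $\operatorname{MI}(\vartheta;Y)=\operatorname{MI}(\vartheta;Y_{-i})+\operatorname{MI}(\vartheta_i;Y_i\mid Y_{-i})$ lets us replace the channels one at a time. This gives $F_P(\eta-\delta)\le F_Q(\eta)$ and $F_Q(0)\le F_P(\delta)$. Hence

$$F_P(\eta-\delta)-F_P(\delta)\le F_Q(\eta)-F_Q(0). \tag{10}$$

*Step 3: differentiation.* Give each coordinate its own parameter $u_i$. Both mutual informations are affine in each $u_i$.

For $F_P$, the slope in $u_i$ is $\operatorname{MI}(\vartheta_i;T_i\mid Y_{-i})$. Since $P^u$ can be simulated from $P$, (9) gives

$$F_P'(u)\ge\tfrac\kappa2(1-\delta)\Lambda(P^u)\ge\tfrac\kappa2(1-\delta)\Lambda(P).$$

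For $F_Q$, the slope is the same expression, conditioned also on the output of $Q_i$. Extra conditioning reduces expected covariance, so $F_Q'(u)\le\frac\kappa2(1+\delta)\Lambda(Q)$.

Now (10) yields $(\eta-2\delta)(1-\delta)\Lambda(P)\le\eta(1+\delta)\Lambda(Q)$. The claim follows because $\delta\le C\eta^2$. ∎

### A.4 Proof of Lemma 3

**Lemma 3 (general version).** *For each $x$, let $Z\mid X=x$ follow a $K$-regular channel on the ball of radius $\eta^2$ about $\theta_0(x)$. Suppose the Bayes rule is a regular target, and $I(x),J(x)$ have eigenvalues in $[1/K,K]$. Let $\|\theta-\theta_0\|_\infty\le\eta^2$ for all $\theta\in\mathcal D$. There is $C=C(K,k)$ such that, for $\eta\le1/C$, $\gamma=1+C\eta$, $n\ge\eta^{-2}$ and $n'\ge(1-\eta)n$,*

$$\mathfrak M^{\rm EB}_{n'}(\mathcal D)\le\gamma R_n(\mathcal D;I/\gamma,J),\qquad R_{n'}(\mathcal D;\gamma I,J)\le\gamma\,\mathfrak M_n^{\rm EB}(\mathcal D).$$

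*Proof.* Fix a finitely supported prior on $\mathcal D$. For a family $P$ of channels indexed by $x$, put

$$v_n(P)=\mathbb E\operatorname{tr}\{J(X_{n+1})\operatorname{Cov}(\theta(X_{n+1})\mid X_{1:n+1},Y_{1:n})\}.$$

This is nonincreasing in $n$. For a Gaussian channel it is the Bayes regression risk. For the channel generating $Z$, Lemma 10 applied to the posterior of $\theta(X_{n+1})$ shows that the Bayes regret is $(1+O(\eta^2))v_n(P)$. By exchangeability, $(n+1)v_n(P)=\mathbb E\Lambda(P)$, where $\Lambda$ is computed given $X_{1:n+1}$.

Let $P^-$ erase each output of $P$ with probability $2\eta$. It is regular, with information $(1-2\eta)I(P)$. By Chebyshev's inequality, more than $n'$ of $n$ outputs survive with probability at most $2/(\eta n)\le2\eta$. Hence $v_n(P^-)\ge(1-2\eta)v_{n'}(P)$.

Put $a=(1-\eta)(1-2\eta)$. If $I(Q)=aI(P)$, Lemma 11 applied to $P^-$ and $Q$ gives

$$v_{n'}(P)\le(1+C\eta)v_n(Q).$$

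Gaussian channels are regular with $B(y)=C(1+|y-\vartheta_0|)$. First let $P$ generate $Z$ and let $Q$ be Gaussian with information $aI$. Then let $P$ be Gaussian with information $I/a$ and let $Q$ generate $Z$. In each case, bound the Bayes risk on the right by the minimax risk and apply Lemma 9. ∎

It remains to check the hypotheses for model (1). Rescale so that $\sigma=1$, and write $f=f_G$ and $\ell=\log f$. With $\mathrm{He}_j$ the Hermite polynomials,

$$\frac{f^{(j)}(z)}{f(z)}=(-1)^j\mathbb E[\mathrm{He}_j(\varepsilon)\mid\xi+\varepsilon=z],\qquad\frac{f(z-u)}{f(z)}=\mathbb E[e^{u\varepsilon-u^2/2}\mid\xi+\varepsilon=z]. \tag{11}$$

Each derivative $\ell^{(j)}$ is a polynomial in the ratios $f^{(i)}/f$. By Jensen's inequality, each of its moments under $f$ is bounded independently of $G$. Likewise $\int f(z-u)^2/f(z)\,dz\le e^{u^2}$. Take

$$B(z)=1+\sum_{j=1}^4\int_{-1}^1|\ell^{(j)}(z-\vartheta_0-u)|\,du .$$

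Since $\sup_{[-1,1]}|g|\le\int_{-1}^1(|g|+|g'|)$, this bounds the first three derivatives of $\ell$ at $z-\vartheta$ for $|\vartheta-\vartheta_0|\le1$. By Cauchy–Schwarz, $\sup_\vartheta\mathbb E_\vartheta B^3$ is at most an absolute constant. So the channel and the target $z+\ell'(z-\vartheta)$ are regular. Their matrices are $I_G>0$ and $J_G\ge(\int\ell''f)^2=I_G^2$. This proves Lemma 3. ∎

We will also need continuity in $G$. Under weak convergence, $f,f',f''$ converge pointwise, $f$ converges in $L^1$, and the moment bounds give uniform integrability. Thus $I_G$ and $J_G$ are weakly continuous, and the constant in Lemma 3 is uniform over weakly compact sets of priors.

### A.5 Proof of Lemma 4

The next lemma is a variant of Theorem 3 of Jiang and Zhang (2009). The proof uses their recursion over derivatives with a different weight.

**Lemma 12.** *Let $f,g$ be arbitrary Gaussian location mixtures with unit noise variance and scores $\psi_f=f'/f$, $\psi_g=g'/g$. Let $\lambda\ge1$ be an integer, let $b=8\sqrt\lambda$, and let $[\cdot]$ denote clipping to $[-b,b]$. Then*

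$$\int(\psi_f-[\psi_g])^2f\le C\lambda^3(\|f-g\|_1+e^{-\lambda}),\qquad\int(\psi_f-\psi_g)^2f\le C\lambda^3(\operatorname{KL}(f\|g)+e^{-\lambda}).$$

*Proof.* By (11) and Jensen's inequality, $\int(f^{(j)})^2/f\le j!$ and $\int e^{\psi_f^2/4}f\le\sqrt2$. Hence

$$\int_{|\psi_f|>b}e^{\psi_f^2/8}f\le\sqrt2\,e^{-\lambda}, \tag{12}$$

and likewise for $g$. Put $S=f+g$, $\Delta=f-g$ and $h^2=\int\Delta^2/S$. Then $h^2\le\min\{\|f-g\|_1,2\operatorname{KL}(f\|g)\}$. We may assume $\Delta\ne0$.

Let $V$ have density $\frac b2e^{-b|v|}$, and set $w(z)=\mathbb ES(z-V)$. Then $|w'|\le bw$. By (11), $w/S=\mathbb E[\chi(\varepsilon)\mid Z]$ under the mixture $S/2$, where $\chi(y)=\mathbb Ee^{Vy-V^2/2}$. We have $\chi\ge e^{-1/b^2}\ge1/2$ everywhere, and $\chi\le4/3$ on $[-b/2,b/2]$. Moreover,

$$\mathbb E[\chi(\varepsilon);|\varepsilon|>b/2]=\mathbb P(|\varepsilon+V|>b/2)\le3e^{-\lambda}.$$

Therefore $w\ge S/2$, and Markov's inequality gives $\int_{w>2S}S\le Ce^{-\lambda}$.

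Let $a_j^2=\int(\Delta^{(j)})^2/w$. Then $a_0^2\le2h^2$ and $0<a_j^2\le4\,j!$. The function $\Delta^{(j-1)}\Delta^{(j)}/w$ and its derivative are integrable, so integration by parts gives $a_j^2\le a_{j-1}a_{j+1}+ba_{j-1}a_j$. Equivalently, $a_j/a_{j-1}\le a_{j+1}/a_j+b$. It follows that

$$a_1/a_0\le\min_{1\le j\le\lambda}a_j/a_{j-1}+\lambda b\le(a_\lambda/a_0)^{1/\lambda}+\lambda b.$$

Since $a_\lambda^{1/\lambda}\le2\sqrt\lambda$ and $a_0^{1-1/\lambda}\le e(a_0+e^{-\lambda})$, we obtain $a_1^2\le C\lambda^3(h^2+e^{-\lambda})$.

Let $E=\{w\le2S,\ \frac12\le f/g\le2,\ |\psi_g|\le b\}$. On $E$ we have $f\ge w/6$. The identity $\psi_f-\psi_g=(\Delta'-\Delta\psi_g)/f$ thus gives

$$\int_E(\psi_f-[\psi_g])^2f\le12(a_1^2+b^2a_0^2).$$

Where $f/g\notin[\frac12,2]$ we have $S\le9\Delta^2/S$. With (12), this gives $\int_{E^c}f\le C(h^2+e^{-\lambda})$. Also $(\psi_f-[\psi_g])^2\le4b^2+4\psi_f^21\{|\psi_f|>b\}$. Using (12) again,

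$$\int(\psi_f-[\psi_g])^2f\le C\lambda^3(h^2+e^{-\lambda}).$$

This proves the first claim. The second follows because the Donsker–Varadhan inequality and (12) give $\int_{|\psi_g|>b}\psi_g^2f\le8\operatorname{KL}(f\|g)+Ce^{-\lambda}$. ∎

*Proof of Lemma 4.* We combine the chain-rule argument used by Yang and Barron (1999) with the representation of a hierarchical Bayes rule through its predictive density (Datta, 1991).

Rescale so that $\bar\sigma=1$. Put $\lambda=\lceil\log n\rceil$, $n'=\lceil(1-\eta)n\rceil$ and $n_1=\lfloor(n+n')/2\rfloor$. Both $n_1-n'$ and $n-n_1$ are at least $\eta n/4$. By Lemma 9, it suffices to bound the Bayes regret under a finitely supported prior on the tuples $\omega=(j,P_0,P_1,H)$.

Write $O_i=(X_i,Z_i)$, and generate it from $H$ or $P_1$ according to an independent Bernoulli$(\epsilon)$ label. Let $W$ consist of $j$ and the first $n_1$ labels. Its entropy is at most $h_W=\log N+n\epsilon\log(en)$. Let $\beta_l$ be the Bayes regret with $l$ observations, and $\beta_l^W$ the Bayes regret when $W$ is also revealed.

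*Revealing $W$ helps little.* By the chain rule, some $l\in[n_1,n)$ satisfies

$$\operatorname{MI}(W;O_{l+1}\mid O_{1:l})\le4h_W/(\eta n).$$

Let $f$ and $g$ be the predictive densities of $Z_{l+1}$ given $(X_{l+1},O_{1:l})$, with and without $W$ respectively. Both are Gaussian mixtures, and the mutual information above equals $\mathbb E\operatorname{KL}(f\|g)$. The two Bayes denoisers are $z+\sigma^2(x)f'/f$ and $z+\sigma^2(x)g'/g$. By orthogonality of conditional expectations, their mean squared difference is $\beta_l-\beta_l^W$. Apply Lemma 12 after dividing $z$ by $\sigma(x)$. Since $\beta_n\le\beta_l$ and $\beta_l^W\le\beta_{n_1}^W$,

$$\beta_n\le\beta^W_{n_1}+C\lambda^3\Big(\frac{h_W}{\eta n}+\frac1n\Big). \tag{13}$$

*A rule that knows $W$.* For a law $P$, write its Bayes rule as $z+g_P(x,z)$. Let $[\cdot]$ clip to $[-b\sigma(x),b\sigma(x)]$, with $b=8\sqrt\lambda$. Apply a minimax rule $z+\hat g$ for $\mathcal P_j$ to the first $n'$ uncontaminated observations among $O_{1:n_1}$, and report $z+[\hat g]$. If there are too few such observations, take $\hat g=0$. By Markov's inequality this has probability at most $4\epsilon/\eta$.

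Otherwise the training sample is within total variation $2/n$ of a sample from $P_0$. The test observation is within total variation $\epsilon+2n^{-2}$ of a draw from $P_0$. Clipping is a contraction and the clipped loss is at most $4b^2$, so

$$\mathbb E\|[\hat g]-[g_{P_0}]\|^2_{L^2(P)}\le\mathfrak M_{n'}^{\rm EB}(\mathcal P_j)+C\lambda\epsilon/\eta .$$

The first part of Lemma 12 gives $\|[g_{P_0}]-g_P\|^2_{L^2(P)}\le C\lambda^3\epsilon$. Combine these two bounds using $(u+v)^2\le(1+\eta)u^2+(1+1/\eta)v^2$. Averaging over the prior bounds $\beta^W_{n_1}$, and (13) and Lemma 9 finish the proof. ∎

### A.6 Proof of Theorem 1

Take $\sigma=1$, and let $\mathcal C\subset\mathbb R+\mathcal C_0$ with $\mathcal C_0$ bounded by $D$. Both minimax risks are bounded, as the rules $t=z$ and $\hat m\equiv Y_1$ show. We may therefore assume that $n$ is large. Fix a small $\eta$ and put $r=\eta^2$.

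**Covering.** We use Lemma 3.5 of Alon et al. (1997). It implies that, on any $q$ points, $\mathcal C_0$ has an $\ell_\infty$ cover of radius $r/4$ with log-cardinality at most $C(\mathcal C_0,r)\log^2(2q)$.

Suppose $N\ge2$ members of $\mathcal C_0$ satisfy $\mathbb P^X(|m-m'|>r/2)>n^{-2}$ pairwise. Draw $q=\lceil2n^2\log N\rceil$ points from $\mathbb P^X$. Since $\binom N2e^{-q/n^2}<1$, with positive probability every pair differs by more than $r/2$ at one of these points. Hence $\log N\le C\log^2(2q)$, which implies $\log N\le C\log^2n$.

For an integer $a$, put $\mathcal C^a=\mathcal C\cap([a-D_1,a+D_1]+\mathcal C_0)$, where $D_1$ is a sufficiently large constant. Take a maximal family as above and add constants from a grid of mesh $r/2$. This gives functions $m_1,\dots,m_N$, with $\log N\le C\log^2n$, such that the sets

$$\mathcal C_j=\{m\in\mathcal C^a:\mathbb P^X(|m-m_j|>r)\le n^{-2}\}$$

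cover $\mathcal C^a$. Discard any empty sets. Let $\mathcal D_j$ consist of the members of $\mathcal C_j$ clipped pointwise to $[m_j-r,m_j+r]$. Lemma 3 applies to $\mathcal D_j$.

Clipping changes the law of one observation by at most $n^{-2}$ in total variation. It affects one of $n+1$ design points with probability at most $2/n$. All these functions lie within a constant of $a$, and regression estimators can be restricted likewise. Therefore

$$|\mathfrak M_l^{\rm Reg}(\mathcal C_j;\tau^2)-\mathfrak M_l^{\rm Reg}(\mathcal D_j;\tau^2)|\le C/n\qquad(l\le n). \tag{14}$$

None of the constants depends on $a$.

**Upper bound.** We prove a more general statement for use in Appendix B. Write $P_{m,G}$ for the law in (1).

**Proposition 13.** *Let $\mathcal C$ be learnable, $\mathcal G$ weakly compact, $\gamma>1$ and $n$ large. Given $G_1,\dots,G_S\in\mathcal G$ and $\epsilon\in[2/n,1/8]$, one denoiser has the following property. If $m\in\mathcal C$ and $\operatorname{TV}(f_G,f_{G_l})\le n^{-2}$, its expected regret under any law $(1-\epsilon)P_{m,G}+\epsilon H$ is at most*

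$$\gamma J_{G_l}\mathfrak M_n^{\rm Reg}(\mathcal C;\gamma/I_{G_l})+C(\mathcal C,\mathcal G,\gamma)\log^3n\Big(\frac{\log S+\log^2n}{n}+\epsilon\log n\Big).$$

*Proof.* Write $m=c+m_0$ with $m_0\in\mathcal C_0$. Let $a$ be the median of the first $\lfloor\eta n/2\rfloor$ responses, rounded to an integer. By tightness of $\mathcal G$, we can choose $D_1$ so that $\mathbb P(|Z_i-c|>D_1-1)\le3/8$. By Hoeffding's inequality, $m\in\mathcal C^a$ except with probability exponentially small in $n$.

If $\mathcal C^a$ is empty, use $t=z$. Otherwise apply Lemma 4, with $\eta/2$, to the remaining observations and the $NS$ sets $\{P_{m',G_l}:m'\in\mathcal D_j\}$. The sample size in its bound is at least $(1-\eta)n$. On the event $m\in\mathcal C^a$, Lemma 3, (14) and $\mathcal C_j\subset\mathcal C$ give the asserted bound, provided $\eta$ is small enough in terms of $\gamma$.

To handle the complementary event, clip the correction $\hat g=\hat t-z$ to $[-n,n]$. The resulting squared error is at most

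$$\min\{(\hat g-g_P)^2,4n^2\}+4g_P^21\{|g_P|>n\}.$$

Since $\mathbb Eg_P^4\le3$ by (11), the total additional cost is $O(n^{-2})$. ∎

The upper bound in (4) is the case $\mathcal G=\{G\}$, $S=1$, $\epsilon=2/n$ and $H=P_{m,G}$.

**Lower bound.** We use the aggregation inequality for Gaussian regression in Juditsky et al. (2008). Suppose the regression function and $N$ fixed candidates are bounded by $D'$. Then $q$ observations yield a convex combination of the candidates whose $L^2(\mathbb P^X)$ risk exceeds that of the best one by at most $C(D'^2+\tau^2)(\log N)/q$.

Let $\gamma=1+C\eta$ be as in Lemma 3, and put $\tau^2=1/(\gamma I_G)$, $q=\lfloor\eta n/8\rfloor$ and $n'=n-2q$. In the regression problem, let $a$ be the rounded mean of $q$ responses. Use $n'$ further observations to fit a minimax estimator for each $\mathcal C_j$, and aggregate these with the last $q$. If $\mathcal C^a$ is empty, report $a$.

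For $D_1\ge D+2$, the event $m\notin\mathcal C^a$ requires the average $\bar e$ of the first $q$ errors to exceed one in absolute value. The loss is always at most $C(1+\bar e^2)$, so this event contributes an exponentially small amount. With (14), we get

$$\mathfrak M_n^{\rm Reg}(\mathcal C;\tau^2)\le\sup_{a,j}\mathfrak M_{n'}^{\rm Reg}(\mathcal D_j;\tau^2)+C\frac{\log^2n}{n}.$$

Let $n^+=\lceil n/(1-\eta/4)\rceil$. For large $n$ we have $n'\ge(1-\eta)n^+$, so Lemma 3 gives

$$J_G\mathfrak M_{n'}^{\rm Reg}(\mathcal D_j;\tau^2)\le\gamma\,\mathfrak M_{n^+}^{\rm EB}(\mathcal D_j;G).$$

Every law from $\mathcal D_j$ is within total variation $n^{-2}\le2(n^+)^{-2}$ of a law from $\mathcal C$. Apply Lemma 4 with sample size $n^+$, parameter $\eta/4$, $N=1$ and $\epsilon=1/n^+$. It gives

$$\mathfrak M_{n^+}^{\rm EB}(\mathcal D_j;G)\le(1+\eta)\mathfrak M_n^{\rm EB}(\mathcal C;G)+C\frac{\log^4n}{n}.$$

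Since $\eta$ can be taken arbitrarily small, the last three displays prove the lower bound in (4). Finally, (5) follows from (4) and (7). ∎

### A.7 Proofs of Theorem 2 and Proposition 5

Let $G=\mathcal N(0,A)$ and $\tau^2=A+\sigma^2$. Every denoiser can be written as $t=z+\sigma^2\{g(x,z)-z\}/\tau^2$. Its regret is then

$$J_G\,\mathbb E\{g(X,Z)-m(X)\}^2. \tag{15}$$

*Proof of Theorem 2.* Put $R=\mathfrak M_n^{\rm Reg}(\mathcal C;\tau^2)$. Take $g=(1-w)\hat m(x)+wz$ with $\hat m$ minimax. The expectation in (15) is at most $(1-w)^2R+w^2\tau^2$. Optimizing over $w$ gives

$$J_GR-\mathfrak M_n^{\rm EB}(\mathcal C;G)\ge J_GR^2/(R+\tau^2).$$

It remains to bound $R$ from below, in the spirit of Bartlett et al. (1996). Let $\mathcal C$ be bounded by $D$. At some scale $a>0$ it shatters arbitrarily large sets $x_1,\dots,x_N$. Let $\mathbb P^X$ be uniform on such a set. Draw the sign pattern $\zeta$ uniformly, and let $m$ realize it. The signs are independent, so

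$$\sum_j\operatorname{MI}(\zeta_j;\text{data})\le\operatorname{MI}(\zeta;\text{data})\le nD^2/(2\tau^2).$$

For large $N$, Fano's inequality shows that any estimator misclassifies at least a quarter of the signs on average. A wrong sign of $\hat m(x_j)-y_j$ costs at least $a^2$. Hence $R\ge a^2/4$, which proves the first claim. Since $R\le D^2$, this contradicts (5) for small $\delta$ and large $n$. The other implication is Theorem 1. ∎

*Proof of Proposition 5.* We use the symmetry between training and test points, as in Polyanskiy and Wu (2021, Lemma 5). Let $\mathbf X$ have rows $X_1,\dots,X_{n+1}$, and let $\mathbf H$ be the projection onto its column space. Take $g$ to be the last least squares fitted value computed from all $n+1$ observations. By exchangeability, its mean squared error for every $\beta$ is

$$\tau^2\mathbb E\mathbf H_{n+1,n+1}=\tau^2\,\mathbb E\operatorname{rank}(\mathbf X)/(n+1).$$

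Under the prior $\beta\sim\mathcal N(0,c\,\mathrm{Id})$, the posterior covariance of $\mathbf X\beta$ is $\tau^2c\mathbf X\mathbf X^\top(c\mathbf X\mathbf X^\top+\tau^2\mathrm{Id})^{-1}$. This increases to $\tau^2\mathbf H$ as $c\to\infty$, so the rule is minimax. Now apply (15). ∎

## B Proofs of Theorems 6 and 7

Theorem 6 is the case $\epsilon=0$ of Theorem 7. Take $\sigma=1$. The rule $t=z$ has regret at most one, so we may assume that $n$ is large and $\epsilon\le1/16$.

Let $T=n^{1/(p+1)}$, and let $G^T$ be $G$ conditioned on $[-T,T]$. Then $G^T\in\mathcal G_p(M)$. By Markov's inequality, the true law has the form $(1-\epsilon')P_{m,G^T}+\epsilon'H$ with $\epsilon'=\epsilon+M/T^p+2/n\le1/8$.

We cover the truncated priors by moment matching, following Ghosal and van der Vaart (2001). Cut $[-T,T]$ into $O(T)$ intervals of length at most one. On each interval, Carathéodory's theorem gives a measure with at most $q+1$ atoms and the same moments of orders $0,\dots,q-1$. The standard normal density satisfies $\|\varphi^{(q)}\|_1\le\sqrt{q!}$. By Taylor's theorem, this replacement therefore changes the mixture density by at most $2/\sqrt{q!}$ in $L^1$.

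Take $q=\lceil C\log n\rceil$, and round the $O(T\log n)$ atoms and weights to a grid of mesh $n^{-6}$. For each rounded configuration that occurs, choose one truncated prior producing it. We obtain $G_1,\dots,G_S$ such that

$$\log S\le CT\log^2n,\qquad\min_l\operatorname{TV}(f_{G^T},f_{G_l})\le n^{-2}\quad\text{for all }G\in\mathcal G_p(M). \tag{16}$$

The set $\mathcal G_p(M)$ is weakly compact, so Proposition 13 applies with $\epsilon'$. Its remainder is at most $C(n^{-p/(p+1)}\log^5n+\epsilon\log^4n)$.

For the index $l$ in (16), $\operatorname{TV}(f_G,f_{G_l})\to0$ uniformly in $G$. The map $G\mapsto f_G$ is a continuous injection of a compact set into $L^1$, so its inverse is uniformly continuous. By the continuity shown in Section A.4, $I_{G_l}/I_G\to1$ and $J_{G_l}/J_G\to1$ uniformly. Taking $\gamma$ close to one and using (7) gives the leading term in (6). ∎

## C Proof of Theorem 8

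**Regularity.** Consider the compact set of tuples $(m,s,\sigma,G)$ with

$$|m|\le2K,\qquad s,\sigma\in[1/(2K),2K],\qquad G\in\mathcal G_p(M),\qquad\operatorname{Var}_G\xi\ge1/2 .$$

By tightness, the marginal density satisfies $f(z)\ge e^{-C(1+z^2)}$ uniformly on this set. Thus

$$\mathbb E[e^{\varepsilon^2/2}\mid Z=z]=\{\sqrt{2\pi}\,\sigma f(z)\}^{-1}\le e^{C(1+z^2)},$$

and so $\mathbb E[|\varepsilon|^j\mid Z=z]\le C_j(1+|z|)^j$. Also $|\xi|\le C(1+|Z|+|\varepsilon|)$.

A derivative of $f$ of order $j$ in $s$ and total order $i$ in $(m,z)$, divided by $f$, equals

$$\pm\sigma^{-i-j}\,\mathbb E[\xi^j\mathrm{He}_{i+j}(\varepsilon)\mid Z=z].$$

It is therefore bounded by $C(1+|z|)^{i+2j}$. It follows that $B(z)=C(1+|z|)^5$ bounds the first two derivatives in $(m,s)$ of both $\log f$ and $t=z+\sigma^2\partial_z\log f$. Since $p\ge15$, $\mathbb EB^3$ is uniformly bounded, and the channel and target are regular.

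As in Section A.4, pointwise convergence and uniform integrability show that $I$ and $J$ are continuous in $(m,s,\sigma,G)$.

Both matrices are positive definite. The score is $U=\sigma^{-1}\mathbb E[(\varepsilon,\xi\varepsilon)^\top\mid Z]$. Suppose $a^\top U=0$. Multiplying by $Z$ and by $(Z-\mathbb EZ)^2$ and taking expectations gives $a_1+a_2\mathbb E\xi=0$ and $2sa_2\operatorname{Var}\xi=0$. Hence $a=0$, and $I$ is positive definite. Next, $\nabla t=\sigma^2\partial_zU$. If $a^\top Ja=0$, then $a^\top U$ is constant, and hence zero because it has mean zero. So again $a=0$. By compactness, the eigenvalues of $I$ and $J$ are bounded away from zero and infinity.

**Lower bound.** Apply the general version of Lemma 3 to $\mathcal C(\theta_0,r)$, with $\eta=\sqrt r$ and $n'=n$. This set is convex, so (7) gives $\mathfrak M_n^{\rm EB}\ge(1+C\sqrt r)^{-2}\mathfrak B_n$.

**Upper bound.** Let $\theta_1,\dots,\theta_N\in\mathcal C$ be an $r^2$-net in the supremum norm. Construct $G_1,\dots,G_S$ as in (16) from the priors of variance one, using noise standard deviation $K^{-2}$. For large $n$, each $G_l$ has variance at least $1/2$. Since $\sigma(x)/s(x)\ge K^{-2}$ and convolution contracts total variation, the approximation in (16) holds for the laws under every $\theta\in\mathcal C$.

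Apply Lemma 4, with $\eta=\sqrt{2r}$ and $\epsilon=M/T^p+1/n$, to the $NS$ sets of laws with shape $G_l$ and $\theta\in\mathcal C(\theta_j,r+r^2)$. The resulting denoiser depends on neither $\theta_0$ nor $G$.

Given $\theta_0$ and $G$, choose $j$ with $\|\theta_j-\theta_0\|_\infty\le r^2$ and $l$ as in (16). By convexity,

$$\mathcal C(\theta_0,r)\subset\mathcal C(\theta_j,r+r^2)\subset\theta_0+(1+2r)\{\mathcal C(\theta_0,r)-\theta_0\}. \tag{17}$$

By the first inclusion and Lemmas 4 and 3, the expected regret on $\mathcal C(\theta_0,r)$ is at most

$$(1+\eta)\gamma\,R_n\big(\mathcal C(\theta_j,r+r^2);I'/\gamma,J'\big)+Cn^{-p/(p+1)}\log^5n,$$

where $\gamma=1+O(\sqrt r)$ and $I',J'$ are the matrices at $(\theta_j,G_l)$.

Fix $\gamma'>1$. For small $r$ and large $n$, uniform continuity gives $I'\succeq I/\gamma'$ and $J'\preceq\gamma'J$ for all $x$, $\theta_0$ and $G$. By (7) and the second inclusion in (17), the first term is then at most

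$$(1+\eta)\,\gamma^2\gamma'^2(1+2r)^2\,\mathfrak B_n .$$

This is at most $(1+\delta)\mathfrak B_n$ once $\gamma'-1$ and $r$ are small enough. ∎
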